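\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\vin}{^{\mathrm{in}}}
\newcommand{\vout}{^{\mathrm{out}}}
\newcommand{\start}{\mathit{start}}
\newcommand{\yes}{\mathit{yes}}
\newcommand{\no}{\mathit{no}}

\title{\bf Computable and Uncomputable Preference Revision\\ under Minimal Retraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider revising one strict partial order with another so that the result is a strict partial order containing all the new preferences and an inclusion-maximal set of the old ones. This extends the least revisions of Chomicki and Song to all inputs. We construct two conflict-free orders, defined by rational-order formulas over four attributes, for which {\em every} such revision is an undecidable relation, and we determine exactly which oracles can compute one. We then prove two dichotomies for classes of revising orders given by forbidden finite suborders. The first says when all inputs with a decidable existential theory have a decidable revision. The second says when a single first-order formula defines a revision for all inputs. In particular, revision with a single chain is first-order definable without any assumption about conflicts.
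\end{abstract}

\section{Introduction}

In a {\em preference query} \cite{Cho03,Kie02}, a logical formula says when one tuple is better than another, and the {\em winnow} operator returns the tuples of a database that nothing in it beats. When the user changes her mind, the original preference relation $\succ$ has to be combined with a revising relation $\succ_0$. The result should again be a strict partial order (SPO), and it should again be possible to evaluate winnow with it.

Chomicki and Song \cite{CS05} achieve both goals under two kinds of assumptions. One limits the conflicts between $\succ$ and $\succ_0$. The other limits the shape of one of the relations, for example to a single chain. Chomicki \cite{Cho07} later relaxed single chains to interval orders. Under these assumptions there is a {\em least} revision. It gives up only those old preferences that $\succ_0$ directly contradicts, and for equality and rational-order constraints it is expressible in the language of the inputs. More general classes of revisions are left in \cite{CS05} for future work.

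\begin{example}\label{ex:car}
The running example of \cite{CS05} has the schema $Car(Make,Year)$, with newer cars preferred among those of one make:
\[(m,y)\succ(m',y')\ \equiv\ m=m'\wedge y>y'.\]
After a test drive, the user declares that $(\mathrm{VW},1997)\succ_0(\mathrm{VW},2002)$. Retracting the opposite preference is not enough, because the cycle
\[(\mathrm{VW},2002)\succ(\mathrm{VW},y)\succ(\mathrm{VW},1997)\succ_0(\mathrm{VW},2002)\]
remains for every $y$ strictly between 1997 and 2002. One old preference on each of these cycles has to go. We could move the 1997 car just above the 2002 car, or the 2002 car just below the 1997 car. Neither solution retracts anything needlessly.
\end{example}

We call a revision {\em retentive} if it is an SPO containing $\succ_0$ and keeping an inclusion-maximal part of $\succ$. Retentive revisions always exist, and they include the least SPO revisions of \cite{CS05,Cho07} whenever those exist. Example~\ref{ex:car} suggests that dropping the assumptions of these papers costs only uniqueness, so that a rule for breaking ties would be enough. We show that no such rule can work in general.

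\begin{itemize}
\item There are two fixed SPOs without conflicts, defined by rational-order formulas over four attributes, that have no decidable retentive revision (Theorem~\ref{th:main}). However the ties are broken, winnow is uncomputable already on two-tuple instances. Allowing finitely many needless retractions does not help. The oracles that compute a retentive revision of this pair are exactly those of PA degree.

\item Take a class of revising orders given by forbidden finite suborders. A decidable retentive revision exists for all inputs with a decidable existential theory if and only if the class forbids $k$ mutually unrelated two-element chains, for some $k$ (Theorem~\ref{th:computable}). Interval orders are the case $k=2$.

\item For such a class, one first-order formula defines a retentive revision for all inputs if and only if the class consists of interval orders and forbids one of the threshold orders $Z_m$ defined below (Theorem~\ref{th:fo}). Weak orders and single chains qualify. The class of all interval orders does not.
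\end{itemize}

The lower bounds concern minimal {\em retraction}. They do not apply to the weaker requirement that the symmetric difference with $\succ$ be minimal among all SPOs containing $\succ_0$. That requirement allows old preferences to be dropped even when nothing contradicts them (Example~\ref{ex:symdiff}).

\section{Basic notions}

\subsection{Preference relations}

We use the framework of \cite{CS05}. Attributes range over uninterpreted constants or over the rationals $\Q$, and $U$ is the set of all tuples over a schema. A {\em preference relation} is a binary relation on $U$. A {\em rational-order intrinsic preference formula (ipf)} is a first-order formula whose atoms compare a $\Q$-variable with another $\Q$-variable or with a rational constant. An {\em equality ipf} uses only $=$ and $\neq$ over the uninterpreted domain. Both languages have effective quantifier elimination. Where ipfs are not mentioned, $U$ may be any finite or countable set.

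An SPO is an irreflexive and transitive relation. We write $TC(R)$ for the transitive closure of $R$, and $R^{=}$ for the union of $R$ and equality. Two relations $\succ$ and $\succ_0$ are {\em compatible} if there is no {\em conflict}, that is, no $x,y$ with $x\succ y$ and $y\succ_0 x$. For a finite $r\subseteq U$, winnow is
\[\omega_{\succ}(r)=\{t\in r\mid \text{no } t'\in r \text{ satisfies } t'\succ t\}.\]

Two sequences of finite SPOs are important below:
\begin{itemize}
\item $I_k$ has $2k$ elements $a_1,b_1,\ldots,a_k,b_k$, and its only pairs are the $(a_i,b_i)$;
\item $Z_m$ has the elements $1,\ldots,m$, and $j$ is preferred to $i$ iff $j\geq i+2$.
\end{itemize}
An SPO is {\em $P$-free} if none of its restrictions is isomorphic to $P$. The {\em weak orders} are the $Z_3$-free SPOs. The {\em interval orders} are the $I_2$-free SPOs, or equivalently the SPOs satisfying
\begin{equation}\label{eq:io}
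a\succ_0 b\ \wedge\ c\succ_0 d\ \Rightarrow\ a\succ_0 d\ \vee\ c\succ_0 b.
\end{equation}
Each $Z_m$ is an interval order. An SPO has the {\em single-chain property} (SCP) if at most one of its maximal chains has more than one element.

A {\em hereditary class} consists of all the SPOs that are $P$-free for every $P$ in some family of finite SPOs. Every class of SPOs specified by universal order axioms has this form. If a finite SPO $P$ is not in a hereditary class, then all members of the class are $P$-free.

\subsection{Computability}

When discussing algorithms, we assume that $U$ is coded as a decidable set of strings. Let $\varphi_n$ be the $n$-th partial computable function, and let $A_i=\{n\mid\varphi_n(n)=i\}$ for $i=0,1$. The set $A_1$ is Turing equivalent to the halting problem. A {\em separator} is a set that contains $A_1$ and is disjoint from $A_0$. An oracle has {\em PA degree} if it computes a separator. We use the following classical facts \cite{JS72,Soa16}.
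\begin{itemize}
\item No separator is decidable, but some oracles of PA degree are strictly weaker than the halting problem.
\item An oracle of PA degree computes an infinite path through every infinite decidable binary tree.
\item The oracles of PA degree form a set of measure zero.
\end{itemize}

A pair $(\succ,\succ_0)$ is {\em effective} if it has a decidable existential theory: an algorithm decides the existential sentences about $(U,\succ,\succ_0)$, with equality and with elements of $U$ as constants. Pairs defined by equality ipfs, rational-order ipfs, or linear constraints over $\Q$ are effective.

\subsection{Preference revision}

From now on $\succ$ and $\succ_0$ are SPOs on the same set. The old preferences that are not in a conflict form the set
\[N=\{(x,y)\mid x\succ y\ \wedge\ y\not\succ_0 x\}.\]
In \cite{CS05}, a {\em refinement} is a relation containing ${\succ}\cup{\succ_0}$. An {\em overriding revision} is a relation containing the prioritized composition of $\succ_0$ and $\succ$, which equals ${\succ_0}\cup N$. One revision is {\em closer} to $\succ$ than another if its symmetric difference with $\succ$ is properly contained in that of the other.

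\begin{definition}
An SPO ${\succ'}\supseteq{\succ_0}$ is a {\em retentive revision} of $\succ$ with $\succ_0$ if no SPO ${\succ''}\supseteq{\succ_0}$ satisfies $({\succ'}\cap{\succ})\subsetneq({\succ''}\cap{\succ})$. It is {\em tight} if, in addition, ${\succ'}=TC(({\succ'}\cap{\succ})\cup{\succ_0})$.
\end{definition}

A tight revision adds only what transitivity requires, whereas an arbitrary retentive revision may add more, and may even be a total order. Minimizing deletions before insertions goes back to \cite{FUV83}, and keeping a maximal consistent subset is the maxichoice policy of belief revision \cite{AGM85}.

\begin{example}\label{ex:symdiff}
Let ${\succ}=\{(a,b)\}$ and ${\succ_0}=\{(b,c)\}$. Among the SPOs containing $\succ_0$, none is closer to $\succ$ than $\succ_0$ itself, since restoring $(a,b)$ forces the new pair $(a,c)$. Yet there is no reason to forget $(a,b)$. This outcome is neither a refinement nor an overriding revision, and it is not retentive.
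\end{example}

\begin{definition}
A set $K\subseteq{\succ}$ is {\em admissible} if $K\cup{\succ_0}$ is acyclic.
\end{definition}

Cycles are finite, so every admissible set extends to a maximal one.

\section{Preservation of computability}

\subsection{General properties}

\begin{lemma}\label{lem:basic}
For all SPOs $\succ$ and $\succ_0$:
\begin{enumerate}
\item An SPO ${\succ'}\supseteq{\succ_0}$ is retentive iff it contains a maximal admissible set $K$, and then $K={\succ'}\cap{\succ}$. The tight retentive revisions are the relations $TC(K\cup{\succ_0})$ for such $K$.
\item No SPO containing $\succ_0$ is closer to $\succ$ than a tight retentive revision.
\item If an SPO overriding revision exists, then the least one is the only tight retentive revision. The same holds for SPO refinements.
\end{enumerate}
\end{lemma}

\begin{proof}
An SPO containing $\succ_0$ meets $\succ$ in an admissible set, and every admissible $K$ is contained in the SPO $TC(K\cup{\succ_0})$. This gives (1).

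For (2), an SPO containing $\succ_0$ that is closer than $TC(K\cup{\succ_0})$ contains $K$, and hence $TC(K\cup{\succ_0})$. By maximality it meets $\succ$ in exactly $K$. So it makes the same deletions and at least the same insertions, and is not closer after all.

For (3), every admissible set is contained in $N$. If an SPO overriding revision exists, then $N$ is admissible, and so it is the only maximal admissible set. If an SPO refinement exists, then moreover $N={\succ}$.
\end{proof}

\begin{proposition}\label{prop:upper}
For all decidable SPOs $\succ$ and $\succ_0$, some tight retentive revision is recursively enumerable, and every oracle of PA degree computes some retentive revision.
\end{proposition}

\begin{proof}
Since $\succ_0$ is an SPO, a finite $L\subseteq{\succ}$ is admissible iff $L\cup{\succ_0}$ has no cycle among the endpoints of $L$. This can be tested. Go through all pairs of tuples in a fixed order, and keep a pair of $\succ$ whenever the set kept so far remains admissible with it. The result is a decidable maximal admissible set $K$, and $TC(K\cup{\succ_0})$ is recursively enumerable.

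Code relations on $U$ as sequences of bits. The total orders containing $K\cup{\succ_0}$ are the infinite paths of a decidable binary tree, because any violation is visible in a finite prefix. There is such an order, since every SPO extends to a total order. An oracle of PA degree computes one, and it is retentive by Lemma~\ref{lem:basic}.
\end{proof}

Thus an algorithm can always choose which old preferences to keep. The difficulty lies in extending the choice to an SPO.

\subsection{Strict partial orders}

\begin{theorem}\label{th:main}
There are compatible SPOs $\succ$ and $\succ_0$, defined by quantifier-free rational-order ipfs over four attributes, such that:
\begin{enumerate}
\item every retentive revision of $\succ$ with $\succ_0$ has PA degree, and so is undecidable;
\item the same is true of every SPO ${\succ'}\supseteq{\succ_0}$ for which ${\succ'}\cap{\succ}$ is a maximal admissible set with finitely many pairs removed;
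\item every tight retentive revision computes the halting problem.
\end{enumerate}
\end{theorem}

Rational-order ipfs cannot define a successor function, and their transitive closures are again rational-order ipfs \cite{KKR95,Cho07}. We will arrange that choosing a maximal admissible set amounts to choosing a function $s$ with $s(x)>x$. Any such function is good enough for counting, and transitivity will then run a machine that counts with it.

A {\em successor machine} has two registers $x,y$ and finitely many states, including three distinct states $\start$, $\yes$ and $\no$. It stops in $\yes$ and $\no$. For every other state $q$ and each outcome of the test $x=y$, it has exactly one instruction. The instruction gives a next state $q'\neq q$ and new values for both registers, each chosen from
\[0,\quad x,\quad y,\quad s(x).\]
Once a function $s:\Q\to\Q$ is fixed, each configuration $(q,x,y)$ begins a unique {\em $s$-run}. The next lemma adapts the usual coding of counters by prime powers \cite{Min67}.

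\begin{lemma}\label{lem:machine}
There is a successor machine $M$ with the following property. For every $s$ with $s(x)>x$ for all $x$, and every $n\geq 0$, the $s$-run from
\[c_n=(\start,\ s^{2^n}(0),\ 0)\]
stops in $\yes$ iff $n\in A_1$, and stops in $\no$ iff $n\in A_0$. In each configuration of this run, some register holds $s^j(0)$ with $j\geq 2^n$.
\end{lemma}

\begin{proof}
The values $s^j(0)$ are distinct, and no other values occur in the run. So we can identify $s^j(0)$ with $j$ and assume $s(x)=x+1$.

Take a counter machine that receives $n$ in its first counter, with the others zero, accepts if $n\in A_1$, rejects if $n\in A_0$, and otherwise runs forever \cite{Min67}. Its instructions increment a counter, test a counter for zero, or decrement a positive counter. Suppose it has $r$ counters, and choose primes $2=p_1<\cdots<p_r<p$. Between simulated instructions, the register $x$ holds a number
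\[\nu=p^{e}p_1^{n_1}\cdots p_r^{n_r},\]
where $n_1,\ldots,n_r$ are the counter values and $e\geq0$ is irrelevant. Note that $M$ can increment $y$ by exchanging the registers before and after an increment of $x$.

To test whether $n_i=0$, the machine sets $y$ to $0$ and increments it until $x=y$, keeping $y \bmod p_i$ in its state.

To multiply $\nu$ by $\alpha/\beta$, where $\alpha>\beta$ and $\beta$ divides $\nu$, it sets $y$ to $0$ and works in rounds. A round adds $\alpha-\beta$ to $x$, adds $\alpha$ to $y$, and then tests $x=y$. After $t$ rounds, $x=\nu+t(\alpha-\beta)$ and $y=t\alpha$. The test first succeeds at $t=\nu/\beta$, when $x=\nu\alpha/\beta$. Incrementing the $i$-th counter is multiplication by $p_i/1$, and decrementing it is multiplication by $p/p_i$.

The code $\nu$ starts at $2^n$ and never decreases, and throughout each subroutine one register holds at least $\nu$. Extra intermediate states ensure that $q'\neq q$.
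\end{proof}

We turn $M$ into a directed graph $G$. It has a {\em hub} $h_x$ for each $x\in\Q$, and a {\em working vertex} $[d,q,x,y,z]$ for each $d\in\{F,B\}$, each state $q$, and all $x,y,z\in\Q$ with $z>x$. A working vertex stands for the configuration $(q,x,y)$ together with the claim that $s(x)=z$. The $F$-vertices will follow runs forwards and the $B$-vertices backwards. There are four kinds of edges.
\begin{description}
\item[(E1)] $[d,q,x,y,z]\to[d',q',x,y',z']$ whenever $z\neq z'$.
\item[(E2)] Suppose $M$ moves from $(q,x,y)$ to $(q',x',y')$ when $s(x)$ is taken to be $z$. Then, for every $z'>x'$,
\[[F,q,x,y,z]\to[F,q',x',y',z'],\qquad [B,q',x',y',z']\to[B,q,x,y,z].\]
\item[(E3)] $[B,\start,x,y,z]\to[F,\start,x,y,z]$.
\item[(E4)] $[F,\yes,x,y,z]\to h$ and $h\to[B,\no,x,y,z]$, for every hub $h$.
\end{description}
No edge is a loop.

Given $s$ with $s(x)>x$ for all $x$, and a configuration $c=(q,x,y)$, write $F(c)=[F,q,x,y,s(x)]$ and $B(c)=[B,q,x,y,s(x)]$. Let $G_s$ be the subgraph induced by the hubs and all the vertices $F(c)$ and $B(c)$. Call a vertex of $G_s$ {\em safe} if it is a hub, or if it is $F(c)$ or $B(c)$ and the $s$-run from $c$ stops.

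\begin{lemma}\label{lem:safe}
No cycle of $G_s$ contains a safe vertex.
\end{lemma}

\begin{proof}
The graph $G_s$ has no (E1)-edges. Its (E2)-edges are $F(c)\to F(c')$ and $B(c')\to B(c)$, where $c'$ follows $c$ in an $s$-run. No edge leads from an $F$-vertex to a $B$-vertex.

Suppose a cycle contains a hub, and follow it until it next meets a hub. It enters some $B(c_{\no})$ with state $\no$ and goes through $B$-vertices to some $B(c)$. It then crosses to $F(c)$ by (E3), and goes through $F$-vertices to some $F(c_{\yes})$ with state $\yes$. So the $s$-run from $c$ contains both $c_{\no}$ and $c_{\yes}$. This is impossible, as the run stops at either of them.

A cycle without hubs consists of $F$-vertices only or of $B$-vertices only. Its configurations form a loop of $M$, so none of their runs stops.
\end{proof}

Call a set of vertices of $G$ {\em acyclic} if the subgraph it induces is acyclic.

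\begin{lemma}\label{lem:choice}
Let $S$ be a maximal acyclic set of vertices of $G$. For each $x\in\Q$ there is exactly one value $z=s(x)$ for which $S$ contains a vertex of the form $[d,q,x,y,z]$. Moreover, $S$ lies within $G_s$ and contains all its safe vertices.
\end{lemma}

\begin{proof}
Two working vertices with the same $x$ and different $z$ form a cycle by (E1). This gives uniqueness.

Suppose that no working vertex of $S$ has $x$ in its first register, and take any $z>x$. All the edges leaving $[F,\no,x,0,z]$ are (E1)-edges, so none of them leads into $S$. This vertex could therefore be added to $S$, contrary to maximality.

Hence $s$ is a total function, $s(x)>x$, and $S$ lies within $G_s$. If $v$ is safe, then $S\cup\{v\}$ also lies within $G_s$, and it is acyclic by Lemma~\ref{lem:safe}. So $v\in S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Represent each vertex $v$ of $G$ by two tuples $v\vin,v\vout\in\Q^4$. The first attribute holds one of finitely many constants. It records whether the tuple is $v\vin$ or $v\vout$, and either the pair $(d,q)$ or the fact that $v$ is a hub. The other attributes hold $(x,y,z)$ for a working vertex and $(x,0,0)$ for $h_x$. Define
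\[{\succ}=\{(v\vin,v\vout)\mid v\text{ is a vertex of }G\},\qquad
{\succ_0}=\{(v\vout,w\vin)\mid v\to w\}.\]
The conditions describing $G$ involve finitely many cases, each built from equalities, disequalities and inequalities of the form $z>x$. So both relations are defined by quantifier-free rational-order ipfs. Neither relation has two consecutive pairs, so both are SPOs. They are compatible because $G$ has no loops.

For a set $S$ of vertices, let $K_S=\{(v\vin,v\vout)\mid v\in S\}$. A cycle of $K_S\cup{\succ_0}$ alternates between the two relations and corresponds to a cycle of $G$ within $S$, and conversely. Thus the maximal admissible sets are the $K_S$ with $S$ maximal acyclic.

We prove (2), which includes (1). Let ${\succ'}\supseteq{\succ_0}$ be an SPO with ${\succ'}\cap{\succ}=K_{S'}$, where $S'\subseteq S$, the set $S$ is maximal acyclic, and $S-S'$ is finite. Let $s$ be the function of Lemma~\ref{lem:choice}. With $\succ'$ as an oracle we can decide $S'$, and hence $S$. We can then compute $s(x)$ by searching $S$ for a working vertex with $x$ in its first register. So the tuples
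\[t_n=F(c_n)\vin\]
are computable from $\succ'$.

All the infinitely many hubs belong to $S$, so we can fix a hub $h\in S'$. By the last assertion of Lemma~\ref{lem:machine}, any one configuration occurs in the run from $c_n$ for only finitely many $n$. So for all sufficiently large $n\in A_0\cup A_1$, the safe vertices $F(c)$ and $B(c)$ along that run belong to $S'$. Consider such an $n$.
\begin{itemize}
\item If $n\in A_1$, there is a path $F(c_n)\to\cdots\to h$ within $S'$. By transitivity, $t_n\succ' h\vin$.
\item If $n\in A_0$, there is a path $h\to\cdots\to B(c_n)\to F(c_n)$ within $S'$. So $h\vin\succ' t_n$, and therefore $t_n\not\succ' h\vin$.
\end{itemize}
The set $X=\{n\mid t_n\succ' h\vin\}$ is computable from $\succ'$ and differs from a separator in finitely many elements. Hence $\succ'$ has PA degree.

For (3), let ${\succ'}=TC(K_S\cup{\succ_0})$. Now $S'=S$, so the argument above applies to every $n$ and gives $A_1\subseteq X$. Conversely, if $n\in X$, there is a path from $F(c_n)$ to $h$ within $S$, and hence within $G_s$. Until it first meets a hub, this path follows the $s$-run from $c_n$, and it can enter a hub only from the state $\yes$. So $n\in A_1$. Therefore $X=A_1$.
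\end{proof}

\begin{corollary}
For the pair of Theorem~\ref{th:main}:
\begin{enumerate}
\item there is no retentive revision $\succ'$ for which $\omega_{\succ'}$ is computable on two-tuple instances;
\item an oracle computes a retentive revision iff it has PA degree, and computes a tight one iff it computes the halting problem;
\item a random oracle computes a retentive revision with probability zero;
\item for every decidable SPO ${\succ'}\supseteq{\succ_0}$, some SPO containing $\succ_0$ keeps all the old preferences kept by $\succ'$ and infinitely many more.
\end{enumerate}
\end{corollary}

\begin{proof}
For (1), $t\succ' t'$ iff $t'\notin\omega_{\succ'}(\{t,t'\})$. Part (2) combines Theorem~\ref{th:main} with Proposition~\ref{prop:upper}, and implies (3). For (4), extend ${\succ'}\cap{\succ}$ to a maximal admissible set and apply Theorem~\ref{th:main}(2).
\end{proof}

By Proposition~\ref{prop:upper}, no pair of decidable SPOs needs a stronger oracle than these two ipfs do.

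Compatibility excludes cycles of length two. Excluding longer cycles, up to any fixed length, does not help either. Replace each vertex $v$ of $G$ by a path $v_1\to\cdots\to v_g$, and each edge $v\to w$ by $v_g\to w_1$. This needs only more constants in the first attribute, and every cycle of ${\succ}\cup{\succ_0}$ now has at least $4g$ tuples. A cycle uses each of the new paths entirely or not at all. So, given a maximal acyclic set of the new graph, the vertices whose paths it contains entirely form a maximal acyclic set of $G$. Parts (1) and (3) of Theorem~\ref{th:main} follow as before.

\subsection{Restricted revising orders}

We now determine which order axioms on $\succ_0$ restore computability for all effective pairs.

\begin{theorem}\label{th:computable}
For every hereditary class $\mathcal C$, the following are equivalent:
\begin{enumerate}
\item $I_k\notin\mathcal C$ for some $k$;
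\item every effective pair of SPOs with $\succ_0$ in $\mathcal C$ has a decidable tight retentive revision;
\item every effective pair of SPOs with $\succ_0$ in $\mathcal C$ has a decidable retentive revision.
\end{enumerate}
\end{theorem}

\begin{proof}
$(1)\Rightarrow(2)$. Let $L$ be a finite admissible set. Say that $(x,y)$ is {\em attainable from $L$} if $(x,y)\in TC(K\cup{\succ_0})$ for some admissible $K\supseteq L$. We claim that $K$ can then be chosen with $|K-L|\leq k$.

Let $P=TC(K\cup{\succ_0})$. The set $P\cap{\succ}$ is admissible and transitive, and contains $K$. Take a shortest path from $x$ to $y$ in $(P\cap{\succ})\cup{\succ_0}$. Call its edges {\em new} if they are in $\succ_0$, and {\em old} otherwise. Both relations are transitive, so new and old edges alternate.

Let $(a,b)$ and $(c,d)$ be new edges occurring in this order. A $\succ_0$-pair from $\{c,d\}$ to $\{a,b\}$ would give a cycle in $P$. A $\succ_0$-pair from $\{a,b\}$ to $\{c,d\}$ would give $a\succ_0 d$ and a shorter path. So if there are $j$ new edges, their endpoints induce $I_j$ in $\succ_0$. Hence $j<k$, and there are at most $k$ old edges. Adding these to $L$ proves the claim.

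For a finite $K$, transitivity of $\succ_0$ lets us shorten any cycle of $K\cup{\succ_0}$, and any path from $x$ to $y$, so that it visits only $x$, $y$ and endpoints of $K$. By the claim, attainability is therefore expressed by an existential sentence with $2k$ variables, computable from $L,x,y$. So it is decidable, and a finite witness $K$ can be found by search.

Enumerate all pairs of tuples as $e_0,e_1,\ldots$, and put $L_0=\emptyset$. If $e_i$ is attainable from $L_i$, let $L_{i+1}\supseteq L_i$ be a finite witness. Otherwise let $L_{i+1}=L_i$. The union $L$ of these sets is admissible, so ${\succ'}=TC(L\cup{\succ_0})$ is an SPO. It contains $e_i$ iff $e_i$ is attainable from $L_i$, and is therefore decidable.

If $({\succ'}\cap{\succ})\cup\{e_i\}$ is admissible, then this set shows that $e_i$ is attainable from $L_i$, and so $e_i\in{\succ'}$. Thus ${\succ'}\cap{\succ}$ is maximal admissible. Since it contains $L$, the revision is tight.

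$(2)\Rightarrow(3)$ is immediate.

$(3)\Rightarrow(1)$. Suppose that $\mathcal C$ contains every $I_k$. Take $G_s$ for $s(x)=x+1$, and exchange the roles of the two relations: put $v\vin\succ_0 v\vout$ for the vertices of $G_s$, and $v\vout\succ w\vin$ for its edges. These SPOs are defined by linear constraints, so the pair is effective. Every finite restriction of $\succ_0$ embeds in some $I_k$, so $\succ_0$ is in $\mathcal C$.

By Lemma~\ref{lem:safe}, a pair $(v\vout,w\vin)$ of $\succ$ with $v$ safe lies on no cycle of ${\succ}\cup{\succ_0}$. It therefore belongs to every retentive revision $\succ'$. The two paths in the proof of Theorem~\ref{th:main} now show that $\{n\mid F(c_n)\vin\succ' h\vin\}$ is a separator, for any hub $h$. So $\succ'$ is undecidable.
\end{proof}

The last part of the proof uses linear constraints. We do not claim that condition (1) is necessary when only rational-order ipfs are allowed as inputs.

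\section{Preservation of definability}

A decision procedure is enough to evaluate winnow, but a query system needs a formula in order to rewrite the query. We now ask when the revision can be written as a first-order formula in $\succ$ and $\succ_0$. For equality or rational-order ipfs, substituting the inputs into such a formula gives an ipf of the same kind.

\subsection{Interval orders}

The first lemma is essentially Theorem~1 of \cite{Cho07}. We include a proof because we need the explicit form of the closure.

\begin{lemma}\label{lem:closure}
For every interval order $\succ_0$ and every transitive $K\subseteq N$, the set $K$ is admissible, and $(x,y)\in TC(K\cup{\succ_0})$ iff
\begin{equation}\label{eq:closure}
x\,K\,y\ \vee\ \exists a,b.\ x\,K^{=}\,a\ \wedge\ a\succ_0 b\ \wedge\ b\,K^{=}\,y.
\end{equation}
\end{lemma}

\begin{proof}
The relation (\ref{eq:closure}) lies between $K\cup{\succ_0}$ and its transitive closure. Note that $b\,K^{=}\,c$ implies $c\not\succ_0 b$. So if $a\succ_0 b$, $b\,K^{=}\,c$ and $c\succ_0 d$, then $a\succ_0 d$ by (\ref{eq:io}). Together with the transitivity of $K$, this shows that (\ref{eq:closure}) is transitive. If it held for $x=y$, we would have both $b\,K^{=}\,a$ and $a\succ_0 b$, which is impossible.
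\end{proof}

\begin{lemma}\label{lem:ladder}
For every $Z_m$-free interval order $\succ_0$, where $m\geq3$, there is no sequence $x_1,\ldots,x_m$ such that $x_{i+1}\not\succ_0 x_i$ for all $i\leq m-1$ and $x_{i+2}\succ_0 x_i$ for all $i\leq m-2$.
\end{lemma}

\begin{proof}
Suppose there is one. We show that $x_j\succ_0 x_i$ for $j\geq i+2$, by induction on $j-i$. For $j\geq i+3$, apply (\ref{eq:io}) to $x_{j-1}\succ_0 x_i$ and $x_j\succ_0 x_{j-2}$. Since $x_{j-1}\not\succ_0 x_{j-2}$, we get $x_j\succ_0 x_i$.

Next, suppose that $x_i\succ_0 x_{i+1}$ or $x_i=x_{i+1}$. For $i\leq m-2$ this gives $x_{i+2}\succ_0 x_{i+1}$, and for $i=m-1$ it gives $x_{m-1}\succ_0 x_{m-2}$. Both are excluded. So consecutive terms are distinct and incomparable, and the sequence induces $Z_m$.
\end{proof}

Say that $(w,x)\in N$ {\em blocks} $(x,y)\in N$ if $y\succ_0 w$. Two such pairs cannot both be kept. Define
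\[K_0=\emptyset,\qquad K_{i+1}=\{e\in N\mid \text{no pair in } K_i \text{ blocks } e\}.\]
Each $K_i$ is defined by a first-order formula in $\succ$ and $\succ_0$.

\begin{proposition}\label{prop:formula}
For every SPO $\succ$ and every $Z_m$-free interval order $\succ_0$, where $m\geq3$, formula (\ref{eq:closure}) with $K=K_{m-2}$ defines a tight retentive revision of $\succ$ with $\succ_0$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:ladder}, a sequence of pairs in which each blocks the next has at most $m-2$ members. Let the {\em depth} of $e\in N$ be the greatest length of such a sequence ending in $e$. The pairs that block $e$ have smaller depth. By induction on $d$, membership in $K_i$ of a pair of depth $d$ is the same for all $i\geq d$. Hence $K_{m-2}=K_{m-1}$, that is,
\begin{equation}\label{eq:kernel}
e\in K\quad\text{iff}\quad e\in N\text{ and no pair in }K\text{ blocks }e.
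\end{equation}

We show that $K$ is transitive. Call $(w,x,y)$ {\em bad} if $(w,x),(x,y)\in K$ and $(w,y)\notin K$. For a bad triple, $(w,x)$ does not block $(x,y)$, so $y\not\succ_0 w$. Since $w\succ y$, we have $(w,y)\in N$. By (\ref{eq:kernel}), some $(v,w)\in K$ blocks $(w,y)$, which means that $y\succ_0 v$. The pair $(v,x)$ is not in $K$, for otherwise it would block $(x,y)$. So $(v,w,x)$ is bad as well.

Starting from one bad triple $(u_2,u_1,u_0)$, we thus obtain $u_0,u_1,u_2,\ldots$ with
\[u_i\not\succ_0 u_{i+2}\quad\text{and}\quad u_i\succ_0 u_{i+3}\qquad(i\geq0).\]
Apply (\ref{eq:io}) to $u_i\succ_0 u_{i+3}$ and $u_{i+1}\succ_0 u_{i+4}$. Since $u_{i+1}\not\succ_0 u_{i+3}$, we get $u_i\succ_0 u_{i+4}$. Now the sequence $x_j=u_{2(m-j)}$, $1\leq j\leq m$, contradicts Lemma~\ref{lem:ladder}. So there is no bad triple.

By Lemma~\ref{lem:closure}, $K$ is admissible and (\ref{eq:closure}) defines $TC(K\cup{\succ_0})$. Adding a pair of ${\succ}-N$ would create a cycle of length two. By (\ref{eq:kernel}), adding a pair of $N-K$ would create a cycle of length three. So $K$ is maximal, and Lemma~\ref{lem:basic} applies.
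\end{proof}

Neither assumption on $\succ_0$ can be weakened within hereditary classes.

\begin{theorem}\label{th:fo}
For every hereditary class $\mathcal C$, the following are equivalent:
\begin{enumerate}
\item $I_2\notin\mathcal C$, and $Z_m\notin\mathcal C$ for some $m$;
\item a single first-order formula, using only $\succ$, $\succ_0$ and equality, defines a tight retentive revision for every pair of SPOs with $\succ_0$ in $\mathcal C$;
\item a single such formula defines a retentive revision for every pair of SPOs on a finite set with $\succ_0$ in $\mathcal C$.
\end{enumerate}
\end{theorem}

\begin{proof}
In (1) we may take $m\geq3$, so Proposition~\ref{prop:formula} gives $(1)\Rightarrow(2)$. Clearly $(2)\Rightarrow(3)$. Assume (3).

Suppose $I_2\in\mathcal C$. On four elements, take ${\succ}=\{(a,b),(c,d)\}$ and ${\succ_0}=\{(b,c),(d,a)\}$, an example from \cite{CS05}. A retentive revision contains exactly one of $(a,b)$ and $(c,d)$. But the automorphism exchanging $a$ with $c$ and $b$ with $d$ preserves every definable relation, a contradiction.

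Suppose that $\mathcal C$ contains every $Z_m$. Let $\succ_0$ be $Z_m$, and let $i\succ j$ iff $i<j$. Then $N$ consists of the pairs $e_i=(i,i+1)$. An admissible set cannot contain both $e_i$ and $e_{i+1}$, since $i+2\succ_0 i$. Conversely, a subset of $N$ without two consecutive pairs is transitive, and so is admissible by Lemma~\ref{lem:closure}. Hence a retentive revision contains some, but not all, of any three pairs $e_{i-1},e_i,e_{i+1}$.

Here $\succ_0$ is first-order definable from $<$. So the revision is defined in $(\{1,\ldots,m\},<)$ by a formula whose quantifier rank $r$ does not depend on $m$. By the Ehrenfeucht--Fra\"{\i}ss\'e theorem for linear orders \cite{Lib04}, such a formula has the same truth value on all pairs $(i,i+1)$ that have at least $2^r$ elements on each side. For large $m$ this is a contradiction.
\end{proof}

Theorem~\ref{th:fo} concerns one formula for a whole class. For general interval orders, even a rational-order ipf tailored to the given input may not exist.

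\begin{example}\label{ex:slots}
Let $(u,a,b)\in\Q^3$ describe a booking made at time $u$ for the period from $a$ to $b$. Only tuples with $u<a<b$ take part in any preference. For these, put
\begin{align*}
(u,a,b)\succ(u',a',b')\ &\equiv\ u=u'\wedge b\leq a',\\
(u,a,b)\succ_0(u',a',b')\ &\equiv\ u>u'\vee(u=u'\wedge a>b').
\end{align*}
Both relations are SPOs. The second compares the intervals $[(u,a),(u,b)]$ of the lexicographically ordered plane, so it is an interval order. By Theorem~\ref{th:computable}, there is a decidable tight retentive revision.

Suppose that a rational-order ipf defines a retentive revision, and fix $u$ above all its constants. The pairs of $N$ with booking time $u$ are $((u,a,b),(u,b,c))$ for $u<a<b<c$. The ipf cannot distinguish among them, so it keeps all or none. Keeping all gives the cycle
\[(u,a,b)\succ(u,b,c)\succ(u,c,d)\succ_0(u,a,b).\]
If none is kept, any one of them can be restored. Indeed, the booking time never increases along an edge, so a new cycle would stay at time $u$. It would consist of the restored pair and $\succ_0$-edges, making that pair a conflict. So no such ipf exists.
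\end{example}

\subsection{Single chains and weak orders}

For a weak order $\succ_0$ we can take $m=3$. Then $K=K_1=N$, and Proposition~\ref{prop:formula} returns the least SPO overriding revision of \cite[Theorem~3.4]{CS05}. The next value of $m$ covers single chains. For these, \cite[Theorem~3.2]{CS05} assumes that there are no {\em hidden conflicts}, such as the one in Example~\ref{ex:car}. That assumption is needed for a least overriding revision, but not for a definable retentive one.

\begin{corollary}\label{cor:scp}
For all SPOs $\succ$ and $\succ_0$ such that $\succ_0$ has SCP, formula (\ref{eq:closure}) with
\[K=\{(x,y)\in N\mid\neg\exists w.\ (w,x)\in N\wedge y\succ_0 w\}\]
defines a tight retentive revision of $\succ$ with $\succ_0$.
\end{corollary}

\begin{proof}
Under SCP, all the tuples that occur in pairs of $\succ_0$ lie on one chain. In $I_2$ and in $Z_4$ every element occurs in a pair, and neither order is a chain. So $\succ_0$ is a $Z_4$-free interval order. The displayed set is $K_2$.
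\end{proof}

\begin{example}
In Example~\ref{ex:car}, Corollary~\ref{cor:scp} retracts the preferences $(\mathrm{VW},y)\succ(\mathrm{VW},1997)$ for $1997<y\leq2002$, and no others. The closure then places the 1997 car immediately above the 2002 car.
\end{example}

\section{Related work}

The closest results are those of \cite{CS05} and their extension to interval orders in \cite{Cho07}. Both papers observe that violating their assumptions can produce a cycle, so that no SPO refinement or overriding revision exists. Their counterexamples are finite, and leave open whether the cycles can always be broken effectively with minimal loss. Theorem~\ref{th:main} shows that they cannot. Haret and Wallner \cite{HW21} break cycles by adding old comparisons in order of priority. Their sets of items are finite, so computability is not at issue.

Mindolin and Chomicki \cite{MC11} compute maximal transitive subrelations of $\succ$ that avoid a given set of pairs. By Lemmas~\ref{lem:basic} and~\ref{lem:closure}, finding a maximal admissible set is a problem of this kind when $\succ_0$ is an interval order. Our sequence $K_i$ follows their idea of removing pairs in stages, and is the usual construction of the kernel of an acyclic graph. Their algorithm assumes {\em finite stratifiability}, which bounds the length of $\succ$-chains through the lower ends of the pairs to be removed. This fails as soon as $\succ_0$ reverses an infinite chain of $\succ$, a case that Corollary~\ref{cor:scp} allows. Their formulas compare only corresponding attributes. Ours also compare different attributes, as \cite{CS05} permits.

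Klumpp and Ribeiro \cite{KR24} show that a broad class of non-finitary logics admits uncomputable AGM contraction functions, and they construct computable ones for linear temporal logic. There the outcome depends on the choice of operator. In Theorem~\ref{th:main}, one fixed input has only undecidable outcomes.

Cholak, Marcone and Solomon \cite{CMS04} show that extending acyclic relations to partial orders is equivalent to weak K\"onig's lemma. The idea of separating two sets by paths in opposite directions comes from that setting. It cannot be applied directly to rational-order ipfs, since an acyclic ipf has a definable SPO as its closure. The additional ingredient here is Lemma~\ref{lem:choice}: every maximal way of breaking the cycles supplies the arithmetic that the language lacks. Healy and Klin \cite{HK26} prove that the existence of solutions to problems such as exact cover is undecidable for structures definable with equality. They too use solutions that have more structure than the input. In our problem a solution always exists, and a maximal admissible set can be computed greedily.

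\section{Conclusions and future work}

For SPOs given by rational-order ipfs, the guarantees for tight retentive revision are as follows.

\begin{center}
\begin{tabular}{|l|l|l|}
\hline
{\em Revising order} & {\em Some revision is} & {\em Possibly none is}\\\hline
$Z_m$-free interval order & defined by an ipf & \\\hline
$I_k$-free, $k\geq2$ & decidable & defined by an ipf\\\hline
any SPO, even if compatible & recursively enumerable & decidable\\\hline
\end{tabular}
\end{center}

A revision operator that accepts all such inputs, and returns decidable SPOs containing $\succ_0$, must therefore sometimes retract infinitely many preferences needlessly.

Two questions remain open. The proof of Theorem~\ref{th:main} uses the order of $\Q$ only in the condition $z>x$, and we do not know whether equality ipfs always admit a decidable retentive revision. We also do not know the least number of attributes for which the theorem holds.

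\end{document}
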